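\documentclass{article}
\usepackage{algorithm,algorithmic,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{invariant}{Invariant}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Weighted EFX and Efficiency for Positive Personalized Bivalued Goods:\\ Tight Approximations and Exact Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Zhang (2026) compute a weighted EFX (WEFX) and fractionally Pareto optimal (fPO) allocation when all agents have additive utilities with the same two positive values. We extend their theorem to personalized bivalued goods, where each agent has her own two positive values. For any number of agents and arbitrary weights, we compute in polynomial time a Pareto optimal (PO) allocation that is $1/\sqrt{\varphi}\approx0.786$-WEFX, where $\varphi$ is the golden ratio. This constant is optimal even without PO. We obtain exact WEFX and PO when at most one distinct high-to-low ratio exceeds $2$, and also when, of any two weights, one is an integer multiple of the other. As conditions on the set of permitted ratios and on the set of permitted weights, both are necessary. Finally, the optimal factor compatible with fPO is $1/\sqrt{k^*}$, where $k^*$ is the second largest distinct ratio, and $k^*=1$ if all ratios agree. The case $k^*=1$ is the theorem of Liu and Zhang, for which we also improve the running time.
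\end{abstract}

\section{Introduction}

Fair division, whose mathematical study goes back to Steinhaus \cite{Ste48}, asks how to share resources among agents with different preferences. We consider $m$ indivisible goods and $n$ agents with additive utilities. Envy cannot always be avoided in this setting. Two standard relaxations ask that it disappear after the removal of some good (EF1) \cite{LMMS04,Bud11} or of any good (EFX) \cite{CKM19} from the envied bundle. If agents have unequal entitlements, bundles are compared per unit of weight \cite{CISZ21}, which leads to weighted EFX (WEFX). Hajiaghayi, Springer and Yami \cite{HSY23} showed that WEFX can be unattainable: for two additive agents, no factor better than about $0.786$ can be guaranteed. They also gave an exact procedure for two agents when one weight is an integer multiple of the other.

More is possible for bivalued goods, where all values lie in a common set $\{1,k\}$. There, EFX is compatible with Pareto optimality (PO) \cite{ABF21} and with fractional Pareto optimality (fPO) \cite{GM21,BLL24}. Following a result of Neoh and Teh \cite{NT25} for binary utilities, Liu and Zhang \cite{LZ26} corrected the algorithm of \cite{GM21} and computed a WEFX and fPO allocation of bivalued goods in $O(\min\{k,m\}n^2m^2)$ time. They asked about \emph{personalized} bivalued goods, where agent $i$ has values in $\{1,k_i\}$ for her own \emph{ratio} $k_i>1$.

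The personalized model is understood for equal weights. Jin and Tao \cite{JT25} and Byrka, Malinka and Ponitka \cite{BMP25} showed that EFX allocations exist. Lin, Wu and Zhou \cite{LWZ26} showed that maximum Nash welfare guarantees exactly $2/3$-EFX. Most recently, Davidiuk and Ignatiev \cite{DI27} computed an EFX and PO allocation with $O(n^2m^2)$ arithmetic operations. On the other hand, EFX and fPO can be incompatible \cite{JT25}, so the theorem of Liu and Zhang cannot extend verbatim. We determine how far it does extend.

All values and weights in this paper are positive. Let $k^*$ be the second largest distinct number among $k_1,\dots,k_n$, and define
\begin{equation}\label{eq:gamma}
\gamma(k)=\min_{q\in\{1,2,\dots\}}\sqrt{\max\Big\{\frac{k}{k+q-1},\,\frac qk\Big\}},
\qquad
\gamma^*=\min\{\gamma(k_i): k_i<\textstyle\max_j k_j\}.
\end{equation}
If all ratios agree, set $k^*=\gamma^*=1$. Let $\varphi=(1+\sqrt5)/2$. We have $\gamma(k)=1$ for $k\le2$, while $\gamma(k)\ge1/\sqrt\varphi$ for all $k$ and $\gamma(k)\to1/\sqrt\varphi$ as $k\to\infty$ (Observation \ref{obs:gamma}).

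\begin{theorem}\label{thm:PO}
For personalized bivalued instances with arbitrary weights, a $\gamma^*$-WEFX and PO allocation can be computed in polynomial time. In particular, the allocation is always $1/\sqrt\varphi$-WEFX, and it is WEFX if $k^*\le2$.
\end{theorem}

\begin{theorem}\label{thm:fPO}
For personalized bivalued instances with arbitrary weights, a $1/\sqrt{k^*}$-WEFX and fPO allocation can be computed in polynomial time.
\end{theorem}

Call a set of weights \emph{divisible} if, of any two of them, one is an integer multiple of the other.

\begin{theorem}\label{thm:div}
For personalized bivalued instances with divisible weights and arbitrary ratios, a WEFX and PO allocation can be computed in polynomial time.
\end{theorem}

All three algorithms use $O(nm(n+m))$ arithmetic operations. Theorem \ref{thm:fPO} with a common ratio is the main theorem of \cite{LZ26}, and Theorem \ref{thm:div} with equal weights is the main theorem of \cite{DI27}, in both cases with a smaller operation count. The next theorem, proved in Appendix \ref{sec:counter}, gives matching negative results.

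\begin{theorem}\label{thm:counter}
There are personalized bivalued instances with two agents as follows.
\begin{enumerate}
\item For any $k_2>2$, any $\beta>\gamma(k_2)$ and all sufficiently large $k_1$, one with ratios $k_1,k_2$ and no $\beta$-WEFX allocation.
\item For any $k_1>k_2>2$, one with these ratios and no WEFX allocation.
\item For any two weights that are not divisible, one with these weights and no WEFX allocation.
\item For any $k_1>k_2>1$, one with these ratios in which no fPO allocation is $\beta$-WEFX for any $\beta>1/\sqrt{k_2}$.
\end{enumerate}
\end{theorem}

Thus the factors $1/\sqrt\varphi$ and $1/\sqrt{k^*}$ are optimal, and we obtain two dichotomies. All instances with ratios from a given set have a WEFX allocation if and only if at most one member of the set exceeds $2$. All instances with weights from a given set have a WEFX allocation if and only if the set is divisible. In both positive cases PO can be required as well.

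Our algorithms share one ascending-price procedure. It raises prices on the agents reachable from the least spenders, as in Barman, Krishnamurthy and Vaish \cite{BKV18}. Several other ingredients appear in the unweighted algorithm of Davidiuk and Ignatiev \cite{DI27}: a personal price for high goods, slots for low goods, transfers compensated by slots, and the sufficient condition for PO in Lemma \ref{lem:eff}. With equal weights, that condition also turns fairness in prices into EFX. With unequal weights it does not, and WEFX allocations may not exist at all. Our procedure keeps weighted spendings balanced until too few goods remain to compensate an agent for one high good. The main new work lies in distributing these last goods, and each of the three theorems does this differently.

\paragraph{Paper Structure.} Section \ref{sec:pre} sets up the model and the market. Section \ref{sec:arb} gives the ascending-price procedure and proves Theorems \ref{thm:PO} and \ref{thm:fPO}. Section \ref{sec:div} proves Theorem \ref{thm:div}. Section \ref{sec:con} closes with open questions.

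\section{Preliminaries}\label{sec:pre}

Let $N$ be a set of $n$ agents and $M$ a set of $m\ge1$ goods. Agent $i$ has a weight $w_i>0$ and an additive utility $v_i$. Weights need not sum to one. An instance is \emph{personalized bivalued} if each agent assigns one of two positive values to each good. After scaling, $v_i(e)\in\{1,k_i\}$ with $k_i>1$. The goods in $H_i=\{e:v_i(e)=k_i\}$ are \emph{high} for $i$, and the others are \emph{low} for $i$. An agent who values all goods equally has $H_i=\emptyset$ and may be given any ratio. Statements about running time assume rational input; the existence statements hold for real input.

An \emph{allocation} $X=(X_i)_{i\in N}$ is a partition of $M$ into possibly empty bundles.

\begin{definition}[$\beta$-WEFX]
An allocation $X$ is \emph{$\beta$-WEFX} if, for all distinct $i,j\in N$ and all $e\in X_j$,
\[ \frac{v_i(X_i)}{w_i}\ge\beta\cdot\frac{v_i(X_j\setminus\{e\})}{w_j}. \]
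For $\beta=1$ it is \emph{WEFX}.
\end{definition}

\begin{definition}[PO and fPO]
An allocation is \emph{PO} if no allocation gives every agent at least as much utility and some agent more. It is \emph{fPO} if no fractional allocation does so.
\end{definition}

\begin{observation}\label{obs:gamma}
For $k>1$ we have $1/\sqrt\varphi\le\gamma(k)\le1$, and $\gamma(k)=1$ if and only if $k\le2$. Moreover, $\gamma(k)\to1/\sqrt\varphi$ as $k\to\infty$.
\end{observation}
\begin{proof}
The maximum in \eqref{eq:gamma} equals $1$ for $q=1$. If $k\le2$, it is at least $1$ for all $q\ge2$. If $k>2$, it is below $1$ for $q=2$. With $z=q/k$, it is always at least $\max\{1/(1+z),z\}\ge1/\varphi$. For $q=\lceil k/\varphi\rceil$ it tends to $1/\varphi$.
\end{proof}

\paragraph{Fisher Market.} In our market, an agent buys specific high goods at a personal rate and reserves unspecified low goods at price $1$.

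\begin{definition}[State]
A \emph{state} gives each agent $i$ a set $A_i\subseteq H_i$, an integer number $t_i\ge0$ of \emph{slots}, a \emph{rate} $\lambda_i$ and a \emph{cap} $c_i$, with $1\le\lambda_i\le c_i\le k_i$. The sets $A_i$ are disjoint. The goods in $F=M\setminus\bigcup_iA_i$ are \emph{free}, and the \emph{surplus} $r=|F|-\sum_it_i$ must be nonnegative. Agent $i$ is \emph{saturated} if $\lambda_i=c_i$.

Prices are $p(e)=\lambda_i$ for $e\in A_i$ and $p(e)=1$ for $e\in F$. The state is \emph{consistent} if $p(e)\ge\lambda_i$ for all $i\in N$ and $e\in H_i$.
\end{definition}

In a consistent state, every free good is low for every agent whose rate exceeds $1$. Define the \emph{spending} $s_i$, the \emph{reduced spending} $\hat s_i$ and the \emph{level} $B$ by
\[
s_i=\lambda_i|A_i|+t_i,\qquad
\hat s_i=\begin{cases}s_i-1&\text{if }t_i>0,\\ s_i-\lambda_i&\text{if }t_i=0,\end{cases}
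\qquad B=\min_{i\in N}\frac{s_i}{w_i}.
\]
Note that $\hat s_i\ge s_i-\lambda_i$ in both cases. An agent with $s_i=w_iB$ is a \emph{least spender}.

\begin{definition}[Completion]
Let $(x_i)_{i\in N}$ be nonnegative integers with sum $r$. A \emph{completion by $x$} is an allocation $X_i=A_i\cup T_i$, where $(T_i)_{i\in N}$ is any partition of $F$ with $|T_i|=t_i+x_i$.
\end{definition}

Put $\rho_i=\lambda_i/k_i\le1$ and $u_i=\rho_iv_i$. Replacing $v_i$ by $u_i$ affects neither fairness nor efficiency.

\begin{lemma}\label{lem:basic}
Let $X$ be a completion by $x$ of a consistent state, and let $i\in N$.
\begin{enumerate}
\item $u_i(e)\le\min\{\lambda_i,p(e)\}$ for all $e\in M$.
\item For $e\in X_i$, we have $p(X_i\setminus\{e\})\le s_i+x_i-1$. If $x_i=0$, then $p(X_i\setminus\{e\})\le\hat s_i$.
\item If $t_i=0$ or $\lambda_i=k_i$, then $u_i(X_i)\ge s_i+\rho_ix_i$.
\end{enumerate}
\end{lemma}
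\begin{proof}
A high good has $u_i(e)=\lambda_i\le p(e)$, and a low good has $u_i(e)=\rho_i\le1$. This gives part 1. For part 2, $p(X_i)=s_i+x_i$ and all prices are at least $1$. If $t_i=x_i=0$, all goods in $X_i$ have price $\lambda_i$. For part 3, $u_i(X_i)\ge\lambda_i|A_i|+\rho_i(t_i+x_i)$, and the hypothesis gives $\rho_it_i=t_i$.
\end{proof}

The first part of the next lemma is the First Welfare Theorem for our market. The second is due to Davidiuk and Ignatiev \cite[Lemma 2 and Proposition 3]{DI27}. We include both proofs.

\begin{lemma}\label{lem:eff}
Let $X$ be a completion of a consistent state.
\begin{enumerate}
\item If $T_i=\emptyset$ whenever $\lambda_i<k_i$, then $X$ is fPO.
\item If $|T_i|<\lambda_i$ whenever $\lambda_i<k_i$, then $X$ is PO.
\end{enumerate}
\end{lemma}
\begin{proof}
Under either hypothesis, $T_i\ne\emptyset$ implies $\lambda_i>1$, so all goods in $T_i$ are low for $i$. In part 1 we therefore have $u_i(X_i)=p(X_i)$ for all $i$. Since $u_i\le p$, the allocation $X$ maximizes $\sum_iu_i$ over fractional allocations and is fPO.

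For part 2, let $h=|A_i|$. Take a bundle $S$ with $h'$ high and $t'$ low goods for $i$. Then
\[ p(S)-p(X_i)\ge\lambda_i(h'-h)+t'-|T_i|=v_i(S)-v_i(X_i)+(k_i-\lambda_i)(h-h'). \]
The last term is nonnegative unless $\lambda_i<k_i$ and $h'>h$. In that case $p(S)\ge\lambda_i(h+1)>p(X_i)$. Hence $v_i(S)\ge v_i(X_i)$ implies $p(S)\ge p(X_i)$, and the same holds with strict inequalities. A Pareto improvement would have total price above $p(M)$, which is impossible.
\end{proof}

\section{Allocations for Arbitrary Weights}\label{sec:arb}

We first give the ascending-price procedure (Algorithm \ref{alg:market}). We then turn its output into an fPO allocation and, with more care, into a PO allocation with a constant guarantee (Algorithm \ref{alg:PO}).

\subsection{The Ascending-Price Algorithm}

The \emph{initial state} has $A_i=\emptyset$, $t_i=0$, $\lambda_i=1$ and $c_i=k_i$ for all $i$. Caps are changed only in Section \ref{sec:div}.

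\begin{definition}[Exchange Graph]
The \emph{exchange graph} has vertex set $N$ and an edge $i\to j$, for $i\ne j$, if $\lambda_i=\lambda_j$ and $H_i\cap A_j\ne\emptyset$. To \emph{shift} along a simple path, choose a good in $H_i\cap A_j$ for each edge $i\to j$ of the path, and simultaneously move each chosen good from $A_j$ to $A_i$.
\end{definition}

A shift changes no price. On a path with at least one edge, the first agent gains one good, the last loses one, and all other spendings stay the same. On a path with no edge, nothing happens.

Algorithm \ref{alg:market} tries to give one more good or slot to a least spender. A saturated least spender takes a slot. An unsaturated one needs a high good, which comes along a path from the free goods or from a saturated agent $b$. In the latter case $b$ is compensated with slots, and the algorithm stops if the surplus is too small for this. If no such path exists, prices rise.

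\begin{algorithm}[ht]
\caption{Ascending prices}\label{alg:market}
\begin{algorithmic}[1]
\REQUIRE A state satisfying Invariants \ref{inv:price}--\ref{inv:spend}
\WHILE{$r>0$}
\STATE $L\gets$ the least spenders; $R\gets$ the agents reachable from $L$ in the exchange graph, including $L$
\IF{some $\ell\in L$ is saturated}
\STATE $t_\ell\gets t_\ell+1$ \hfill(\emph{slot round})
\ELSIF{there are $j\in R$ and $e\in H_j\cap F$}
\STATE Shift along a simple path from some $\ell\in L$ to $j$, and add $e$ to $A_j$ \hfill(\emph{augmenting round})
\ELSIF{some $b\in R$ is saturated}
\STATE Choose a simple path $P$ from some $\ell\in L$ to $b$; $d\gets\max\{1,\lceil w_bB-s_b+\lambda_b\rceil\}$
\IF{$d>r$}
\RETURN the current state, \emph{blocked} at $(\ell,b,P)$
\ENDIF
\STATE Shift along $P$; $t_b\gets t_b+d$ \hfill(\emph{exchange round})
\ELSE
\STATE Multiply $\lambda_i$ by the number $\theta$ in \eqref{eq:theta} for all $i\in R$ \hfill(\emph{price-rise round})
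\ENDIF
\ENDWHILE
\RETURN the current state
\end{algorithmic}
\end{algorithm}

The factor $\theta$ is the smallest of the numbers
\begin{equation}\label{eq:theta}
\frac{c_i}{\lambda_i}\quad(i\in R),\qquad
\frac{\lambda_j}{\lambda_i}\quad(i\in R,\ j\notin R,\ H_i\cap A_j\ne\emptyset),\qquad
\frac{s_j}{w_jB}\quad(j\notin R),
\end{equation}
where the third family is omitted if $B=0$.

\paragraph{The Properties of Algorithm \ref{alg:market}.} The initial state satisfies the following invariants. We verify at the end of this subsection that every round preserves them.

\begin{invariant}[Price Invariant]\label{inv:price}
The state is consistent.
\end{invariant}
\begin{invariant}[Slot Invariant]\label{inv:slot}
Every agent with $t_i>0$ is saturated.
\end{invariant}
\begin{invariant}[Spending Invariant]\label{inv:spend}
$\hat s_i\le w_iB$ for all $i\in N$.
\end{invariant}

The algorithm can be blocked only when the whole surplus costs less than one good on the path.

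\begin{lemma}\label{lem:block}
Suppose that Algorithm \ref{alg:market} is blocked at $(\ell,b,P)$, and let $\pi=\lambda_\ell=\lambda_b$. Then
\[ \pi=c_b<c_\ell,\qquad 1\le r<\pi\le s_b,\qquad s_b-\pi+r<w_bB,\qquad s_\ell=w_\ell B=\pi|A_\ell|\ge\pi. \]
\end{lemma}
\begin{proof}
Agent $b$ is saturated and $\ell$ is not. So $\pi=c_b<c_\ell$, $t_\ell=0$ and $b\ne\ell$. The last edge of $P$ shows that $A_b\ne\emptyset$, whence $s_b\ge\pi$. Since $d>r\ge1$, we have
\[ r\le d-1<w_bB-s_b+\pi\le\pi. \]
In particular $w_bB>s_b-\pi+r>0$. Thus $\pi|A_\ell|=w_\ell B$ is positive, and $|A_\ell|\ge1$.
\end{proof}

\paragraph{The Running Time of Algorithm \ref{alg:market}.} A \emph{phase} consists of an iteration that is not a price rise, together with all price-rise rounds immediately before it.

\begin{lemma}\label{lem:time}
A phase takes $O(n(n+m))$ arithmetic operations. From the initial state, Algorithm \ref{alg:market} stops after at most $m$ phases, and all its numbers have polynomial bit length.
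\end{lemma}
\begin{proof}
A price rise turns the level into $\theta B$, keeps the members of $L$ least spenders, and preserves the edges inside $R$. Depending on the family in \eqref{eq:theta} that attains $\theta$, it saturates an agent of $R$, creates an edge leaving $R$, or creates a least spender outside $R$. In the first case the next iteration is not a price rise. In the other two, $R$ grows. Hence at most $n$ price rises occur in a row. Each phase lowers $r$ or stops with $r>0$, so there are at most $m$ phases.

At the start of a phase, we record which sets $H_i\cap A_j$ and $H_i\cap F$ are nonempty, in $O(nm+n^2)$ time. For each $j\notin R$, we maintain an agent $i\in R$ of largest rate with $H_i\cap A_j\ne\emptyset$, if there is one. Price rises preserve the order of rates in $R$. So each rise and each addition to $R$ costs $O(n)$, which gives the bound for a phase.

Only price rises create new rates. In such a round, each $i\in R$ has the same rate as some $\ell\in L$, and $t_\ell=0$. If $B>0$, this gives $\lambda_i=w_\ell B/|A_\ell|$. The quotient of any two of the numbers $B$ and $\lambda_i$ $(i\in R)$ therefore has length linear in the input size. Each new rate is such a quotient times some $c_j$, $\lambda_j$ or $s_j/w_j$. Thus the maximum length grows only additively, by an amount linear in the input size.

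If $B=0$, the members of $L$ have been least spenders from the start, because a positive spending never returns to zero. They have taken part in every price rise, so all rates in $R$ are equal. The new rate is then an existing cap or rate.
\end{proof}

\paragraph{Maintenance of Invariants.}
\begin{lemma}\label{lem:inv}
Every round produces a state satisfying Invariants \ref{inv:price}--\ref{inv:spend}. The level never decreases, the surplus never increases, and the rate of a saturated agent never changes.
\end{lemma}
\begin{proof}
Let $B$ be the level before the round, and use primes for values after it.

In a slot round, $r$ drops by one and no price changes. Agent $\ell$ is saturated, her spending increases, and $\hat s'_\ell=s_\ell=w_\ell B$.

In an augmenting round, consistency gives $\lambda_j\le p(e)=1$. So $e$ keeps its price, and $r$ drops by one. Only the spending of $\ell$ changes. She is unsaturated and hence has no slots, so $\hat s'_\ell=s_\ell=w_\ell B$.

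In an exchange round, no price changes, $r$ drops by $d\le r$, and again $\hat s'_\ell=w_\ell B$. The saturated agent $b$ has $s'_b=s_b-\lambda_b+d\ge w_bB$ and $\hat s'_b=s_b-\lambda_b+d-1$. If $d=1$, then $\hat s'_b\le\hat s_b\le w_bB$. If $d>1$, then $\hat s'_b<w_bB$ by the definition of $d$.

In these three cases, $\hat s'_i\le w_iB\le s'_i$ for all $i$. Hence $B'\ge B$ and the invariants hold.

In a price-rise round, the agents of $R$ are unsaturated, have no slots, and have no free high good. If $i\in R$, $j\notin R$ and $H_i\cap A_j\ne\emptyset$, then consistency and the absence of the edge $i\to j$ give $\lambda_j>\lambda_i$. It follows that $\theta>1$. The first family in \eqref{eq:theta} keeps the rates within their caps.

Let $i\in R$ and $e\in H_i$, so $e\in A_j$ for some $j$. If $j\in R$, then $p(e)$ and $\lambda_i$ are scaled together. Otherwise the second family gives $\theta\lambda_i\le p(e)$. For $i\notin R$, the rate is fixed and prices do not fall. Thus the state remains consistent. Finally, $s_i$ and $\hat s_i$ are multiplied by $\theta$ in $R$ and are unchanged elsewhere. We have $B'=\theta B$, by the third family if $B>0$ and trivially if $B=0$. So Invariant \ref{inv:spend} holds. Invariant \ref{inv:slot} and $r$ are unaffected.
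\end{proof}

\subsection{Approximately WEFX and fPO Allocations}

For the rest of Section \ref{sec:arb}, consider the output of Algorithm \ref{alg:market} on the initial state. Since $c_i=k_i$, Invariant \ref{inv:slot} shows that Lemma \ref{lem:basic}(3) applies to every agent. Every completion therefore satisfies
\begin{equation}\label{eq:floor}
u_i(X_i)\ge s_i+\rho_ix_i\ge w_iB\qquad\text{for all }i\in N.
\end{equation}

\begin{lemma}\label{lem:done}
If $r=0$, every completion is WEFX and fPO.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic} and Invariant \ref{inv:spend}, $u_i(X_j\setminus\{e\})\le\hat s_j\le w_jB$ for all $e\in X_j$. Now apply \eqref{eq:floor} and Lemma \ref{lem:eff}(1).
\end{proof}

Suppose instead that the algorithm is blocked at $(\ell,b,P)$. Then $\pi=k_b<k_\ell$, so
\begin{equation}\label{eq:pi}
\pi\le k^*\qquad\text{and}\qquad\gamma(\pi)\ge\gamma^*.
\end{equation}
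In particular, this cannot happen when all ratios agree. The \emph{forced exchange} is the allocation obtained by shifting along $P$, giving $b$ another $r$ slots, and completing the resulting state. Below, $s_i$, $r$ and $B$ always refer to the blocked state.

\begin{lemma}\label{lem:forced}
The forced exchange is fPO and $\beta_0$-WEFX, where $\beta_0=(s_b-\pi+r)/(w_bB)$.
\end{lemma}
\begin{proof}
The new state is consistent, has surplus zero, and has slots only at agents with $\lambda_i=k_i$. Lemma \ref{lem:eff}(1) gives fPO. Agent $b$ now spends $\beta_0w_bB$, and $\beta_0<1$ by Lemma \ref{lem:block}. Every other agent $i$ spends at least $w_iB$. Agent $\ell$ now has reduced spending $w_\ell B$. So every agent $j$ has reduced spending at most $w_jB$, and Lemma \ref{lem:basic} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fPO}]
By Lemma \ref{lem:done}, we may assume that Algorithm \ref{alg:market} is blocked. Consider a completion with $x_b=r$. It is fPO by Lemma \ref{lem:eff}(1), since $\lambda_b=k_b$. By Lemma \ref{lem:basic}, Invariant \ref{inv:spend} and \eqref{eq:floor}, it is $\beta_1$-WEFX for $\beta_1=w_bB/(s_b+r-1)\le1$. Since $s_b+r-1\ge\pi$,
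\[ \beta_0\beta_1=1-\frac{\pi-1}{s_b+r-1}\ge\frac1\pi\ge\frac1{k^*}. \]
Return this completion if $\beta_1\ge\beta_0$, and the forced exchange otherwise. The result is $1/\sqrt{k^*}$-WEFX and fPO. By Lemma \ref{lem:time}, it takes $O(nm(n+m))$ operations.
\end{proof}

\subsection{Approximately WEFX and PO Allocations}

Algorithm \ref{alg:PO} aims at a factor $\beta\ge\gamma(\pi)$ and treats $\ell$ differently from the others. After the removal of a good, the weighted price of her bundle may reach $B/\beta^2$, while everyone else is held to $B/\beta$. Before $\ell$ takes a surplus good, each agent who might envy her is lifted above $B/\beta$.

Two facts make this work. The agents who need lifting have rates so high that their extra goods cannot destroy PO. Also, if all these limits are reached and goods remain, then the surplus is large enough for the forced exchange to be $\beta$-WEFX.

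\begin{algorithm}[ht]
\caption{Find a $\gamma^*$-WEFX and PO allocation}\label{alg:PO}
\begin{algorithmic}[1]
\REQUIRE A personalized bivalued instance
\STATE Run Algorithm \ref{alg:market} from the initial state; if $r=0$, return a completion
\STATE Let it be blocked at $(\ell,b,P)$; $\pi\gets\lambda_\ell$; $x_i\gets0$ for all $i$
\STATE $\beta\gets\min_{q\in\{1,\dots,r\}}\sqrt{\max\{\pi/(\pi+q-1),\,q/\pi\}}$ \label{line:beta}
\WHILE{$\sum_ix_i<r$}
\IF{some $i\ne\ell$ has $\lambda_i\ge\pi-x_\ell$ and $s_i+x_i\le w_iB/\beta$}
\STATE $x_i\gets x_i+1$ for one such $i$
\ELSIF{$s_\ell+x_\ell\le w_\ell B/\beta^2$}
\STATE $x_\ell\gets x_\ell+1$
\ELSE
\RETURN the forced exchange of the blocked state \label{line:forced}
\ENDIF
\ENDWHILE
\RETURN a completion by $x$ \label{line:complete}
\end{algorithmic}
\end{algorithm}

\paragraph{The Properties of Algorithm \ref{alg:PO}.} By \eqref{eq:gamma} and \eqref{eq:pi}, we have $\gamma^*\le\beta\le1$. We treat the two ways of leaving the loop separately.

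\begin{lemma}\label{lem:abort}
An allocation returned in line \ref{line:forced} is $\beta$-WEFX and fPO.
\end{lemma}
\begin{proof}
Both tests in the loop have failed, and $r\ge x_b+x_\ell+1$. Since $\lambda_b=\pi$, the failure of the first test gives
\[ S:=s_b+x_b>w_bB/\beta. \]
Since $s_\ell=w_\ell B\ge\pi$, the failure of the second gives
\[ \frac{\pi}{\pi+x_\ell}\le\frac{s_\ell}{s_\ell+x_\ell}<\beta^2. \]
Taking $q=x_\ell+1\le r$ in line \ref{line:beta}, we conclude that $x_\ell+1\ge\beta^2\pi$. As $S\ge\pi$,
\[ s_b-\pi+r\ge S-\pi+x_\ell+1\ge S-(1-\beta^2)\pi\ge\beta^2S>\beta w_bB. \]
Thus $\beta_0>\beta$, and Lemma \ref{lem:forced} applies.
\end{proof}

\begin{lemma}\label{lem:isPO}
An allocation returned in line \ref{line:complete} is PO.
\end{lemma}
\begin{proof}
If $\lambda_i<k_i$, then $t_i=0$ and $|T_i|=x_i$. By Lemma \ref{lem:eff}(2), it suffices to prove $x_i<\lambda_i$ for all $i$. This is clear if $x_i=0$. For $\ell$ we have $x_\ell\le r<\pi=\lambda_\ell$. Any other agent with $x_i>0$ passed the first test at some time. Since $x_\ell$ only increases, the final values satisfy
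\[ \lambda_i\ge\pi-x_\ell>r-x_\ell\ge x_i. \qedhere \]
\end{proof}

\begin{lemma}\label{lem:isfair}
An allocation $X$ returned in line \ref{line:complete} is $\beta$-WEFX.
\end{lemma}
\begin{proof}
Fix $i\ne j$ and $e\in X_j$. If $x_j=0$, then $p(X_j\setminus\{e\})\le\hat s_j\le w_jB$. If $x_j>0$ and $j\ne\ell$, the test at the last increase of $x_j$ gives $p(X_j\setminus\{e\})\le s_j+x_j-1\le w_jB/\beta$. In both cases, the claim follows from $u_i\le p$ and \eqref{eq:floor}.

It remains to treat $j=\ell$ with $x_\ell\ge1$. Put $y=x_\ell-1$ and $h=|A_\ell|\ge1$. The bundle $X_\ell$ consists of $A_\ell$ and $y+1$ free goods.

Suppose that $\lambda_i<\pi-y$. By Lemma \ref{lem:basic}(1), $u_i$ is at most $\lambda_i$ on each good of $A_\ell$ and at most $1\le\lambda_i$ on each free good. Hence
\[ u_i(X_\ell\setminus\{e\})\le\lambda_ih+y\le(\lambda_i+y)h<\pi h=w_\ell B, \]
and \eqref{eq:floor} finishes this case.

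Suppose that $\lambda_i\ge\pi-y$. Since $y\le r-1<\pi-1$, we have $\lambda_i>1$. So $u_i$ equals its lowest value $\rho_i$ on every free good, and $u_i(X_\ell\setminus\{e\})\le s_\ell+\rho_iy$. At the last increase of $x_\ell$, the first test failed and the second succeeded. As $x_i$ never decreases, this gives
\[ s_i+x_i>w_iB/\beta\qquad\text{and}\qquad s_\ell+y\le w_\ell B/\beta^2. \]
Consequently,
\begin{align*}
\frac{u_i(X_i)}{w_i}&\ge\frac{(1-\rho_i)s_i+\rho_i(s_i+x_i)}{w_i}\ge B\Big(1-\rho_i+\frac{\rho_i}{\beta}\Big),\\
\frac{u_i(X_\ell\setminus\{e\})}{w_\ell}&\le\frac{(1-\rho_i)s_\ell+\rho_i(s_\ell+y)}{w_\ell}\le B\Big(1-\rho_i+\frac{\rho_i}{\beta^2}\Big).
\end{align*}
The first bound is at least $\beta$ times the second, because $\beta\le1$ and $\rho_i\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PO}]
By Lemmas \ref{lem:done} and \ref{lem:abort}--\ref{lem:isfair}, Algorithm \ref{alg:PO} returns a $\gamma^*$-WEFX and PO allocation. Observation \ref{obs:gamma} gives the two stated consequences. The loop has at most $m$ iterations, each with $O(n)$ operations. Its tests can be carried out exactly by squaring, since $\beta^2$ is rational. With Lemma \ref{lem:time}, the total is $O(nm(n+m))$.
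\end{proof}

\section{WEFX and PO Allocations for Divisible Weights}\label{sec:div}

Assume now that the weights are divisible. Dividing by the smallest one makes them positive integers. Let $W$ be the largest weight, and let $V$ be the largest numerator of a ratio $k_i$ in lowest terms. Put
\[ \varepsilon=\frac{1}{2m^2VW},\qquad \tilde w_i=w_i+\varepsilon. \]
Then $w_i\le\tilde w_i\le(1+\varepsilon)w_i$. Moreover, $w_j>w_i$ implies $\tilde w_j/\tilde w_i<w_j/w_i$, so the perturbation breaks ties in favor of lighter agents.

Algorithm \ref{alg:div} runs the market with the weights $\tilde w$. Whenever it is blocked, it lowers the caps and continues. In this section, the level and the invariants refer to $\tilde w$.

\begin{algorithm}[ht]
\caption{Find a WEFX and PO allocation for divisible weights}\label{alg:div}
\begin{algorithmic}[1]
\REQUIRE A personalized bivalued instance with divisible weights
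\STATE Run Algorithm \ref{alg:market} from the initial state with the weights $\tilde w$
\WHILE{it is blocked, say at $(\ell,b,P)$ with $\pi=\lambda_\ell$}
\STATE $c_i\gets\max\{\lambda_i,\min\{c_i,\pi\}\}$ for all $i\in N$ \hfill(\emph{cap reduction at $\pi$})
\STATE Run Algorithm \ref{alg:market} from the current state with the weights $\tilde w$
\ENDWHILE
\RETURN a completion $X$ of the final state
\end{algorithmic}
\end{algorithm}

\paragraph{The Properties of Algorithm \ref{alg:div}.} A cap reduction changes no rate, raises no cap, and keeps saturated agents saturated. So the conclusions of Lemma \ref{lem:inv} hold over the whole execution. A cap reduction also saturates $\ell$, so a slot round follows. Hence there are at most $m$ cap reductions, and the algorithm ends with $r=0$.

\begin{lemma}\label{lem:freeze}
At all times after a cap reduction at $\pi$, we have $r<\pi$ and $B>0$. If $\lambda_j\ge\pi$ at such a time, then $\lambda_j$ and $A_j$ never change again, and $j$ gains further slots only in slot rounds.
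\end{lemma}
\begin{proof}
The first statement follows from Lemmas \ref{lem:block} and \ref{lem:inv}. After the reduction, every unsaturated agent has cap at most $\pi$, and so has rate below $\pi$. This remains true later. Thus $j$ is saturated and her rate is fixed. The path of an augmenting or exchange round starts at an unsaturated agent, and all its agents have the same rate. So it cannot contain $j$.
\end{proof}

From now on, symbols without a superscript refer to the final state, and $h_i=|A_i|$. Call agent $i$ \emph{exceptional} if $t_i>0$ and $\lambda_i<k_i$. Prices understate how much such an agent prefers high goods, so we compare the numbers of high goods directly.

\begin{lemma}\label{lem:exc}
Let $i$ be exceptional. Then $h_i\ge1$ and $t_i<\lambda_i$. Every $j\ne i$ with $A_j\cap H_i\ne\emptyset$ satisfies
\begin{align}
\frac{h_j-1}{\tilde w_j}&\le\frac{h_i}{\tilde w_i},\label{eq:one}\\
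\frac{h_j}{\tilde w_j}&\le\frac{h_i+1-1/m}{\tilde w_i}\qquad\text{if }t_j>0.\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
Let $\tau$ be the round in which $i$ gets her first slot, and let a superscript $\tau$ refer to its start. Agent $i$ is saturated then, so her rate and cap already have the final value $\lambda_i<k_i$. Some earlier cap reduction must have lowered $c_i$. If the last of these was at $\pi$, then $\lambda_i=c_i\ge\pi$.

By Lemma \ref{lem:freeze}, $A_i^\tau=A_i$ and $\tau$ is a slot round. So $\lambda_ih_i/\tilde w_i=B^\tau>0$, which gives $h_i\ge1$. Each slot uses one unit of surplus, so $t_i\le r^\tau<\pi\le\lambda_i$.

Take $e\in A_j\cap H_i$. By consistency, $p^\tau(e)\ge\lambda_i>1$. So at the start of round $\tau$, the good $e$ belongs to an agent of rate at least $\lambda_i\ge\pi$. By Lemma \ref{lem:freeze}, that agent is $j$, and both $A_j$ and $\lambda_j\ge\lambda_i$ are fixed from then on. Invariant \ref{inv:spend} gives
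\[ \lambda_i(h_j-1)\le\hat s_j^\tau\le\tilde w_jB^\tau=\tilde w_j\lambda_ih_i/\tilde w_i, \]
which is \eqref{eq:one}.

Now let $t_j>0$. If $t_j^\tau>0$, then $\lambda_ih_j\le\hat s^\tau_j$, so $h_j/\tilde w_j\le h_i/\tilde w_i$ and \eqref{eq:two} holds. Otherwise $j$ gets her first slot in a later slot round, as a least spender. At its start the surplus is positive, so $i$ has at most $r^\tau-1$ slots. Therefore
\[ \frac{\lambda_ih_j}{\tilde w_j}\le\frac{\lambda_jh_j}{\tilde w_j}\le\frac{\lambda_ih_i+r^\tau-1}{\tilde w_i}. \]
Since $(r^\tau-1)/\lambda_i\le1-1/r^\tau\le1-1/m$, we obtain \eqref{eq:two}.
\end{proof}

Divisibility now lets us round these two inequalities.

\begin{lemma}\label{lem:count}
If $i$ is exceptional, then for all $j\ne i$ and $e\in X_j$,
\[ \frac{|H_i\cap(X_j\setminus\{e\})|}{w_j}\le(1+\varepsilon)\frac{h_i}{w_i}. \]
\end{lemma}
\begin{proof}
Since $\lambda_i>1$, no free good is high for $i$. So $H_i\cap X_j\subseteq A_j$, and we may assume $A_j\cap H_i\ne\emptyset$. If $t_j=0$, then $|X_j\setminus\{e\}|=h_j-1$, and \eqref{eq:one} gives the claim. If $t_j>0$, we show that $h_j/w_j\le h_i/w_i$.

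Suppose that $w_j=Dw_i$ for an integer $D\ge2$. Then $\tilde w_j/\tilde w_i<D$. From \eqref{eq:one} and $h_i\ge1$ we get $h_j-1<Dh_i$, so $h_j\le Dh_i$.

Otherwise $w_i=Dw_j$ for an integer $D\ge1$, and $D\le(1+\varepsilon)\tilde w_i/\tilde w_j$. Agent $i$ has a slot, so $h_i+1\le m$. By \eqref{eq:two},
\[ Dh_j\le(1+\varepsilon)\Big(h_i+1-\frac1m\Big)\le h_i+1-\frac1m+\varepsilon m<h_i+1. \]
Hence $Dh_j\le h_i$.
\end{proof}

\paragraph{WEFX and PO Properties.}
\begin{proof}[Proof of Theorem \ref{thm:div}]
An agent with $\lambda_i<k_i$ has $t_i=0$ or is exceptional. In both cases $|T_i|=t_i<\lambda_i$, so $X$ is PO by Lemma \ref{lem:eff}(2).

Fix $i\ne j$ and $e\in X_j$, and put $S=X_j\setminus\{e\}$. Lemma \ref{lem:basic}(2) and Invariant \ref{inv:spend} give
\begin{equation}\label{eq:price}
\frac{p(S)}{w_j}\le(1+\varepsilon)B\le(1+\varepsilon)\frac{s_i}{w_i}.
\end{equation}
We claim that
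\begin{equation}\label{eq:almost}
\frac{v_i(S)}{w_j}\le(1+\varepsilon)\frac{v_i(X_i)}{w_i}.
\end{equation}
If $i$ is not exceptional, Lemma \ref{lem:basic} gives $u_i(S)\le p(S)$ and $u_i(X_i)\ge s_i$, so \eqref{eq:price} suffices. If $i$ is exceptional, consistency gives
\[ v_i(S)\le p(S)+(k_i-\lambda_i)|H_i\cap S|\qquad\text{and}\qquad v_i(X_i)=s_i+(k_i-\lambda_i)h_i. \]
Adding $k_i-\lambda_i$ times the inequality of Lemma \ref{lem:count} to \eqref{eq:price} proves \eqref{eq:almost}.

Let $Q$ be the denominator of $k_i$. By \eqref{eq:almost}, the integer $Qw_iv_i(S)-Qw_jv_i(X_i)$ is at most $\varepsilon Qw_jv_i(X_i)\le\varepsilon WmV<1$. It is therefore at most $0$, and $X$ is WEFX. For irrational ratios, any sufficiently small $\varepsilon$ gives the same conclusion, since there are finitely many bundles.

At most $m$ phases lower the surplus, and at most $m$ phases end in a block. Cap reductions create no new numbers. The proof of Lemma \ref{lem:time} thus gives $O(nm(n+m))$ operations on numbers of polynomial length.
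\end{proof}

\section{Conclusion}\label{sec:con}

For personalized bivalued goods with positive values and any number of agents, we obtained the following in polynomial time.
\begin{enumerate}
\item \textbf{Optimal factors for arbitrary weights.} PO is compatible with $1/\sqrt\varphi$-WEFX, and fPO with $1/\sqrt{k^*}$-WEFX. Neither factor can be increased.
\item \textbf{Exact guarantees.} PO is compatible with WEFX if at most one distinct ratio exceeds $2$, or if the weights are divisible. Every other set of ratios, and every other set of weights, permits an instance without a WEFX allocation.
\end{enumerate}

\paragraph{Future Directions.} Our examples approach $\gamma(k_2)$ as the larger ratio grows. We have not determined the best factor for every fixed set of ratios, or for every fixed set of weights. It would also be interesting to know the complexity of deciding whether a given personalized bivalued instance has a WEFX and PO allocation.

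\appendix
\section{Counterexamples}\label{sec:counter}

All our instances have two agents, $h_1+h_2$ goods that are high for both, and $q$ goods that are low for both, where $h_1,h_2,q$ are positive integers. Put $\omega=w_1/w_2$. The constant $0.786$ first appeared, for general additive utilities, in \cite{HSY23}. Here we need positive bivalued instances with prescribed ratios or weights.

\begin{lemma}\label{lem:three}
If such an instance has a $\beta$-WEFX allocation, then
\begin{equation}\label{eq:three}
\beta\le\max\left\{\omega\,\frac{k_2(h_2-1)+q}{k_2h_1},\quad \omega\,\frac{k_2h_2}{k_2h_1+q-1},\quad \frac{k_1h_1+q-1}{\omega\,k_1h_2}\right\}.
\end{equation}
\end{lemma}
\begin{proof}
If agent 2 has fewer than $h_2$ high goods, then $v_2(X_2)\le k_2(h_2-1)+q$ and $v_2(X_1\setminus\{e\})\ge k_2h_1$ for every $e\in X_1$. This gives the first term. If she has $h_2$ high goods and nothing else, removing a low good from $X_1$ gives the second. Otherwise $X_2$ contains $h_2$ high goods and a further good $e$. Then $v_1(X_2\setminus\{e\})\ge k_1h_2$ and $v_1(X_1)\le k_1h_1+q-1$, which gives the third.
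\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\emph{Part 1.} Take $h_1=h_2=1$ and $\omega=1/\gamma(k_2)$, and let $q$ attain the minimum defining $\gamma(k_2)$. The first two terms of \eqref{eq:three} are at most $\gamma(k_2)$. The third equals $\gamma(k_2)(1+(q-1)/k_1)$, which is below $\beta$ for large $k_1$.

\emph{Part 2.} Take $h_2=1$, $q=2$, an integer $h_1\ge1/(k_2-2)$, and $\omega$ with
\[ h_1+1/k_1<\omega<h_1+1/k_2. \]
These two inequalities put the third and second terms of \eqref{eq:three} below $1$. The first is below $1$ because $2\omega<2h_1+1\le k_2h_1$.

\emph{Part 3.} We first choose positive integers $h_1,h_2$ such that $\delta=\omega h_2-h_1$ satisfies $0<\delta<\omega/(1+\omega)$. If $\omega$ is irrational, they exist because its multiples are dense modulo $1$. Otherwise write $\omega=a/a'$ in lowest terms. By assumption $a,a'\ge2$, and they are not both $2$, so $a+a'<aa'$. A positive solution of $ah_2-a'h_1=1$ gives $\delta=1/a'<a/(a+a')$, as required.

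Now $\delta<1-\delta/\omega$. So for a large $k_2$ there is an integer $q$ with
\[ 1+k_2\delta<q<k_2(1-\delta/\omega). \]
These two inequalities put the second and first terms of \eqref{eq:three} below $1$. Any $k_1>(q-1)/\delta$ does the same for the third.

\emph{Part 4.} Take two high goods, one low good, and $\omega=\sqrt{k_2}$. Let $X$ be fPO and $\beta$-WEFX. If agent 2 has no high good, then $v_2(X_2)\le1$ and $v_2(X_1\setminus\{e\})\ge k_2$ for $e\in X_1$. Hence $\beta\le\omega/k_2=1/\sqrt{k_2}$.

If agent 2 has a high good, she must also have the low good. Otherwise agent 1 could trade the low good for a $1/k_2$ fraction of that high good, leaving agent 2 indifferent and gaining $k_1/k_2-1>0$. With $e$ the low good, we then have $v_1(X_1)\le k_1\le v_1(X_2\setminus\{e\})$. Hence $\beta\le1/\omega=1/\sqrt{k_2}$.
\end{proof}

Table \ref{tab:ex} shows a small instance of part 2. Its two agents rank the goods identically. The example therefore conflicts with Theorem 6 in the arXiv version of \cite{HSY23}, which asserts WEFX for identical ordinal preferences. We do not use that statement.

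\begin{table}[ht]
\centering
\caption{A personalized bivalued instance with no WEFX allocation.}\label{tab:ex}
\begin{tabular}{cccccc}
\hline
 & weight & $e_1$ & $e_2$ & $e_3$ & $e_4$\\
\hline
agent 1 & $13$ & $4$ & $4$ & $1$ & $1$\\
agent 2 & $10$ & $3$ & $3$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\end{document}
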